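# Sharp Error Quantiles for Robust Randomized Quasi Monte Carlo Methods with Few Replicates and Unknown Variance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Robust Randomized Quasi Monte Carlo (RQMC) methods aggregate $n$ independent estimates of an integral, each with unknown standard deviation $\sigma_N(F)$. We look for the smallest factor $g(n,\delta)$ such that, for every square integrable $F$, the error is at most $g(n,\delta)\sigma_N(F)$ with probability $1-\delta$. Under a fixed budget the useful range is $n\asymp\log(1/\delta)$, where the sub-Gaussian constant $\sqrt2$ is out of reach. We prove that the maximum likelihood estimator of a Student location-scale model, with degrees of freedom depending only on $n$ and $\delta$ and a convention for ties, achieves $g=\sqrt{(2/\delta)^{2/n}-1}$ for all $n$ and $\delta$. For point sets with a stratified first coordinate, no aggregation rule improves this by a constant factor when $\delta\to0$ with $\log(1/\delta)/n$ bounded, even if the integrand is held fixed as $N$ grows. For vector-valued integrands, a convex extension of the estimator attains the same leading factor without knowing the covariance, when $n\asymp\log(1/\delta)\to\infty$ and a bound $o(n)$ on the effective rank is given. We deduce the asymptotically optimal number of replicates for guarantees of this form.

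**KEYWORDS:** Robust statistics; Quasi Monte Carlo methods; empirical likelihood; minimax bounds

**MSC2020:** 62G35; 62C20; 65C05

## 1 Introduction

**Context.** Let $\mu(F)=\int_{[0,1]^d}F$ with $F$ square integrable. Take $n$ independent copies of a random set of $N$ points, each point being uniform on the cube, and form the replicates

$$\bar\mu_N^{(i)}(F)=\frac1N\sum_{j=1}^NF(\mathbf U_j^{(i)}),\qquad i=1,\dots,n.$$

Their standard deviation is denoted by $\sigma_N(F)$ and the budget is $B=nN$. For an estimator $\widehat\mu$ computed from the replicates, set

$$e(\widehat\mu,\delta,F)=\inf\{x>0:\mathbb P(|\widehat\mu-\mu(F)|>x)\le\delta\},\qquad\Lambda=\log(1/\delta).$$

Gobet, Lerasle and Métivier [5] ask for guarantees of the form

$$e(\widehat\mu,\delta,F)\le g(n,\delta)\,\sigma_N(F)\qquad\text{for all }F\in L^2,\tag{1.1}$$

with an estimator that does not use $\sigma_N(F)$. They obtain $g\approx\sqrt{2\Lambda/n}$ from sub-Gaussian mean estimators. Since $\sigma_N(F)$ decreases faster than $N^{-1/2}$, they recommend taking $n$ as small as these estimators allow, which is of order $\Lambda$. They leave vector-valued integrands open.

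The constant $\sqrt2$ is established when $\Lambda/n\to0$, whereas the budget keeps $\Lambda/n$ away from zero. To know how far the method can be pushed, one needs the best $g$ at each value of this ratio, with the variance unknown.

**Earlier work on mean estimation.** For real data with known variance, Catoni [1] obtains $g=\sqrt{2\log(2/\delta)/(n-2\log(2/\delta))}$. Van Parys and Zwart [16] improve this to $\sqrt{(2/\delta)^{2/n}-1}$, again with known variance, and show that the corresponding exponential rate is optimal. Degenne and Mathieu [3] had derived a lower bound of this shape from an inequality of Nishiyama [13]. They also gave an estimator for real data, based on Kullback–Leibler divergences, that approaches it when $\delta\ll1/n$.

When the variance is unknown, median-of-means gives the right order [4]. Lee and Valiant [10] reach $(1+o(1))\sqrt{2\Lambda/n}$ when both $\delta$ and $\Lambda/n$ tend to zero.

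For vectors, the order of the error is due to Lugosi and Mendelson [11]. Combining one-dimensional estimates loses Jung's constant. Gupta, Hopkins and Price [6] recover part of this loss when a covariance bound is known and $\Lambda/n$ is small. According to [17], Lee, Mathashery, Valiant and Wang have announced the sharp sub-Gaussian constant in small fixed dimension. We know of no sharp result for vectors at a positive ratio $\Lambda/n$.

Finally, the choice of $n$ is studied in [8] for a different goal, namely confidence intervals for integrands with known bounds.

**Our contributions.** The main result, Theorem 3.1, is deterministic. Consider all distributions whose Kullback–Leibler divergence from the sample is below $c$. We exhibit one point, given by a convex program, whose distance to the mean of each of them is at most $\sqrt{e^{2c}-1}$ times *that distribution's own* largest standard deviation. This holds in every dimension and for every $c>0$. It has three consequences.

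- For real data, the bound of [16] holds for all $n$ and $\delta$ with no knowledge of the variance, and it is attained by a classical estimator (Theorem 3.2).
- For vectors of effective rank $o(n)$, neither the dimension nor the unknown covariance changes the leading factor when $n\asymp\Lambda$ (Theorem 3.3).
- Combined with a lower bound for one fixed integrand (Theorem 2.1), these results identify the best factor in (1.1) and the best $n$ as $\delta\to0$ (Theorem 4.1 and Corollary 4.2).

**Outline.** Section 2 states the lower bound and Section 3 studies the estimator. Section 4 returns to RQMC. The main proofs are in Appendices A–C.

## 2 How small can the factor in front of the standard deviation be?

We use the following assumption on the point sets.

**(S)** For every $m$ and $N=2^m$, each point is uniform on $[0,1]^d$, and almost surely each interval $[(j-1)/N,j/N)$ contains the first coordinate of exactly one point.

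It holds for scrambled Sobol' points and for scrambled $(0,m,d)$-nets in base 2. For $\delta\le1/20$ and $n'=2\lceil n/2\rceil$, define

$$g_-(n,\delta)=\sqrt{(6\delta\sqrt\Lambda)^{-2/n'}-1}.$$

**Theorem 2.1.** *Assume (S), and fix $n\ge1$ and $\delta\le1/20$. For each $m$, let $\widehat\mu_m$ be any Borel function of the $n$ replicates of size $2^m$. There exist an integer $M$ and a Borel set $A\subset[0,1]$ such that the integrand $F(\mathbf x)=\mathbf 1_A(x_1)$ satisfies*

$$e(\widehat\mu_m,\delta,F)\ge g_-(n,\delta)\,\sigma_{2^m}(F)>0\qquad\text{for all }m\in\{M,2M,\dots\}.$$

The proof is in Appendix C. The underlying two-point comparison is the one behind [3, 16]. What we add is that a single bounded integrand realizes it at infinitely many $N$. Fixing $F$, as is done in [5], therefore does not lower the factor.

## 3 Theory of a Student-type mean estimator

For a distribution $Q$ on Euclidean $\mathbb R^q$ with finite second moment, $\mu(Q)$ is its mean and $\sigma(Q)^2$ is the largest eigenvalue of its covariance. Let $P_n$ be the empirical measure of $x_1,\dots,x_n$, and let $\mathcal X$ be its support. Write

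$$\mathrm{KL}(P_n\|Q)=\sum_{x\in\mathcal X}P_n\{x\}\log\frac{P_n\{x\}}{Q\{x\}}.$$

### 3.1 The estimator

Given $c>0$, define $t>0$ by $\cosh t=e^c$, and put

$$\varepsilon=\sinh t=\sqrt{e^{2c}-1},\qquad\lambda=\frac{\tanh t}{t},\qquad\gamma=1-\lambda\in(0,1).$$

**Definition 3.1.** If some point has $P_n$-mass at least $1-\gamma/2$, let $\widehat\mu_c$ be this point. Otherwise let $\widehat\mu_c=\mu(R)$, where $R$ minimizes

$$\Psi(R)=\mathrm{KL}(P_n\|R)+\gamma\log\sigma(R)\tag{3.1}$$

over the probability measures with support $\mathcal X$.

This is an empirical likelihood [15] with a penalty on the spread. If $R\{x\}\propto e^{\omega_x}$, then up to a constant

$$\Psi=-\sum_xP_n\{x\}\omega_x+\lambda\log\sum_xe^{\omega_x}+\frac\gamma2\max_{|v|=1}\log\sum_{x,x'}e^{\omega_x+\omega_{x'}}\langle v,x-x'\rangle^2 .$$

This function is convex in $\omega$, and strictly convex modulo constants. A minimizer exists (Appendix A). It is thus unique, and $\widehat\mu_c$ is a Borel function of the sample.

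When $q=1$, the first-order condition reads

$$R\{x\}=P_n\{x\}\,\frac{\mathrm{df}+1}{\mathrm{df}+(x-\mu(R))^2/\sigma(R)^2},\qquad\mathrm{df}=\frac2\gamma-1=\frac{t+\tanh t}{t-\tanh t}.$$

These are the likelihood equations of the Student location-scale model with $\mathrm{df}$ degrees of freedom, and the condition on ties is the usual one for the existence of its maximum likelihood estimator [9]. We have $\mathrm{df}\sim3/c$ as $c\to0$ and $\mathrm{df}\to1$ as $c\to\infty$.

### 3.2 A deterministic guarantee

**Theorem 3.1.** *For every $q\ge1$, every sample in $\mathbb R^q$, every $c>0$ and every distribution $Q$ with finite second moment,*

$$\mathrm{KL}(P_n\|Q)<c\quad\Longrightarrow\quad|\widehat\mu_c-\mu(Q)|\le\sqrt{e^{2c}-1}\;\sigma(Q).$$

The proof is in Appendix A. It compares $R$ with its geometric mixtures with $Q$, whose variance is controlled by Hölder's inequality on pairs of points. This reduces the claim to an inequality between two-point distributions, and the value of $\gamma$ is the one that makes this inequality hold.

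### 3.3 Deviation bounds

Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$, covariance $\Sigma$, and largest eigenvalue $\sigma^2<\infty$.

**Theorem 3.2.** *Let $q=1$, $n\ge1$, $\delta\in(0,1)$ and $c=\log(2/\delta)/n$. With probability at least $1-\delta$,*

$$|\widehat\mu_c-\mu|\le\sigma\,g_+(n,\delta),\qquad g_+(n,\delta):=\sqrt{(2/\delta)^{2/n}-1}.$$

**Theorem 3.3.** *Let $q\ge1$ and $\delta\in(0,1)$. Suppose that $\operatorname{Tr}\Sigma\le r\sigma^2$ for a given $r\in[1,n-1]$. Put $\kappa=((1+r)/n)^{1/3}$ and $c=\Lambda/n+7\kappa/2$. With probability at least $1-\delta$,*

$$|\widehat\mu_c-\mu|\le\sigma\sqrt{\delta^{-2/n}e^{7\kappa}-1}.$$

Both are proved in Appendix B. Neither estimator uses $\sigma$, and $r=q$ is admissible whenever $q<n$.

**Remark 3.1.** Suppose that $1+r\ll\Lambda\ll n$. Average the data in $n_0$ blocks of equal size, where $\Lambda\ll n_0\ll n$ and $n_0^2(1+r)\ll\Lambda^3$. Theorem 3.3, applied to the block means, gives the error $(1+o(1))\sigma\sqrt{2\Lambda/n}$. No part of Jung's constant in [6] is therefore needed.

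## 4 Error bounds for Robust Quasi Monte Carlo

Fix point sets satisfying (S). Let $g^*(n,\delta)$ be the infimum of the $g$ for which some Borel rules $(\widehat\mu_m)$ satisfy (1.1) for all $N=2^m$.

For $\mathbb R^q$-valued $F$, let $\sigma_N(F)^2$ be the largest eigenvalue of the covariance of one replicate. Define $g^*_{q,r}(n,\delta)$ in the same way, requiring (1.1) only when the trace of this covariance is at most $r\sigma_N(F)^2$.

**Theorem 4.1.** *Assume (S) and $\delta\le1/20$.*

1. *For all $n$, we have $g_-(n,\delta)\le g^*(n,\delta)\le g_+(n,\delta)$. If $\delta\to0$ and $\Lambda/n$ stays bounded, then*
$$g^*(n,\delta)\sim\sqrt{e^{2\Lambda/n}-1}.$$
2. *If $\delta\to0$, $\Lambda/n$ stays in a compact subset of $(0,\infty)$, and $1\le r=o(n)$, then $g^*_{q,r}(n,\delta)$ has the same equivalent, uniformly in $q$.*

*Proof.* Apply Theorems 3.2 and 3.3 to the replicates. For the lower bounds, apply Theorem 2.1, using the integrand $(F,0,\dots,0)$ in the vector case. Each bound has the form $\sqrt{e^x-1}$ with $x\sim2\Lambda/n$ bounded. ∎

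If $\sigma_N(F)\le CN^{-\theta}$ and $N=B/n$, the best guarantee (1.1) becomes $CB^{-\theta}n^\theta g^*(n,\delta)$. We optimize it in $n$, disregarding the rounding of $N$ to a power of 2.

**Corollary 4.2.** *Assume (S), fix $\theta>1/2$, and let $u_\theta$ be the positive root of $u=2\theta(1-e^{-u})$. As $\delta\to0$,*

$$\min_{n\ge1}n^\theta g^*(n,\delta)\sim(2\Lambda/u_\theta)^\theta\sqrt{e^{u_\theta}-1},$$

*and the minimizers satisfy $n\sim2\Lambda/u_\theta$.*

*Proof.* The function $\phi(u)=u^{-\theta}\sqrt{e^u-1}$ tends to infinity at $0$ and at $\infty$, and $u_\theta$ is its only critical point. With $\Lambda_+=\log(2/\delta)$ and $\Lambda_-=\Lambda-\log(6\sqrt\Lambda)$,

$$(n/n')^\theta(2\Lambda_-)^\theta\phi(2\Lambda_-/n')\le n^\theta g^*(n,\delta)\le(2\Lambda_+)^\theta\phi(2\Lambda_+/n).$$

Since $n/n'\ge1/2$, minimizers have $n\asymp\Lambda$. Then $n/n'\to1$, and the claims follow from $\Lambda_\pm\sim\Lambda$. ∎

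We comment on these results.

- **The constant in [5].** Theorem 5.1 of [5] has $g=L_{\delta,n}\sqrt{\log(2/\delta)/n}$. If $\delta\to0$ and $2\Lambda/n\to u>0$, the best possible $L_{\delta,n}$ tends to $\sqrt{2(e^u-1)/u}$. At $n=\Lambda$, the smallest value listed in [5, Table 6.1], this is about $2.53$ rather than $\sqrt2$.
- **The number of replicates.** The optimum is $n\approx1.25\Lambda$ for $\theta=1$, and $n\approx0.71\Lambda$ for $\theta=3/2$. The second value lies below every threshold of that table.
- **Finite $\delta$.** Table 4.1 compares the factors at $\delta=10^{-3}$. For $\theta=3/2$, the smallest value of $n^\theta g$ is about $50$ for Theorem 3.2 (at $n=5$). It is about $154$ for Catoni's bound and $833$ for median-of-means. These figures compare guarantees, not observed errors. The gap between $g_-$ and $g_+$ is still visible at this level.
- **Scope.** Optimality is among guarantees of the form (1.1). It does not exclude better bounds that use more information on $F$. A computable confidence interval still requires a bound on $\sigma_N(F)$.

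*Table 4.1: Approximate factors $g(n,10^{-3})$. A dash means that the bound does not apply.*

| $n$ | 4 | 8 | 16 | 56 |
|---|---|---|---|---|
| Median-of-means, as stated in [5] | – | – | – | 1.99 |
| Catoni (known variance) | – | – | 4.36 | 0.61 |
| Theorem 3.2 (unknown variance) | 6.61 | 2.38 | 1.26 | 0.56 |
| Lower bound $g_-$ | 2.64 | 1.35 | 0.82 | 0.40 |

## 5 Conclusion

In the range $n\asymp\log(1/\delta)$ selected by the budget, the best factor in front of $\sigma_N(F)$ is asymptotically $\sqrt{\delta^{-2/n}-1}$. Not knowing the variance costs nothing to leading order, and the same is true of vector outputs of small effective rank.

Two questions remain. The correction $e^{7\kappa}$ in Theorem 3.3 is too large to be useful at moderate $n$, and we do not expect it to be sharp. We also do not determine the optimal factor when the effective rank is comparable to $n$.

## A Proof of Theorem 3.1

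Put $s=\cosh t=e^c$, $T=\tanh t$ and $\nu=1-T^2=s^{-2}$. For $a\in\mathbb R$, let $\Pi_a$ be the law on $\{-1,1\}$ with $\Pi_a\{\pm1\}=e^{\pm a}/(2\cosh a)$. It has mean $\tanh a$ and variance $\cosh^{-2}a$, and

$$\mathrm{KL}(\Pi_a\|\Pi_b)=\log\frac{\cosh b}{\cosh a}+(a-b)\tanh a.$$

If $R$ and $Q$ have densities $\varphi$ and $\psi$ with respect to a common measure, write $Z_h(R,Q)=\int\varphi^{1-h}\psi^h$ for $h\in(0,1)$.

**Reduction to two points.** The following lemma is a version, with inequality constraints, of bounds of Nishiyama [13, 14]. We give a direct proof.

**Lemma A.1.** *Let $z$ be a real function with $\mathbb E_Rz=\tanh a$, $\mathbb E_Qz=\tanh b$, $\mathbb E_Rz^2\le1$ and $\mathbb E_Qz^2\le1$. Then $Z_h(R,Q)\le Z_h(\Pi_a,\Pi_b)$ for all $h\in(0,1)$.*

*Proof.* Fix $\omega>0$. For every real $f$,

$$\frac{\omega\varphi\psi}{\varphi+\omega\psi}\le f^2\varphi+\omega(1-f)^2\psi,$$

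with equality at $f=\omega\psi/(\varphi+\omega\psi)$. Let $f$ be the affine function of $z$ that gives equality at $z=\pm1$ for the pair $(\Pi_a,\Pi_b)$. The moment conditions give $\mathbb E_Rf^2\le\mathbb E_{\Pi_a}f^2$ and $\mathbb E_Q(1-f)^2\le\mathbb E_{\Pi_b}(1-f)^2$. Hence $\int\omega\varphi\psi/(\varphi+\omega\psi)$ is at most its value for the two-point pair. Now integrate in $\omega$, using

$$\varphi^{1-h}\psi^h=\frac{\sin\pi h}{\pi}\int_0^\infty\frac{\omega\varphi\psi}{\varphi+\omega\psi}\,\omega^{-1-h}\,d\omega.\qquad∎$$

**The two-point inequality.** For $\ell\in\mathbb R$, define $a,y,b,\rho,a_0$ by

$$\sinh a=\frac{\sinh\ell}{T},\quad\sinh y=\varepsilon\cosh a,\quad b=a-y,\quad\rho=\tanh a,\quad\tanh a_0=\lambda\rho.$$

Then $y\ge t$ and $\cosh y=s\cosh\ell$. The addition formulas give

$$\cosh b=se^{-\ell}\cosh a,\qquad\tanh a-\tanh b=\varepsilon/\cosh b.\tag{A.1}$$

Set $J=\ell-\lambda\rho y$ and $D=\mathrm{KL}(\Pi_{a_0}\|\Pi_b)$. By (A.1),

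$$\mathrm{KL}(\Pi_a\|\Pi_b)=c-\ell+\rho y,\qquad\mathrm{KL}(\Pi_{a_0}\|\Pi_a)=D-c+J.\tag{A.2}$$

**Lemma A.2.** *If $\ell\le0$, then $J\le0$. If $\ell>0$, then $D\ge c$ and $b<a_0<a$.*

*Proof.* The function $(x\coth x-1)/x^2=\sum_{k\ge1}2/(x^2+k^2\pi^2)$ is decreasing on $(0,\infty)$ and at most $1/3$. We also need

$$\lambda^2-\nu\ge\nu t^2/3,\qquad\gamma\ge T^2/3,\qquad3\lambda\gamma\le T^2.\tag{A.3}$$

The first inequality is $\sinh^2t\ge t^2+t^4/3$. The second follows from $1/\lambda=\sum_{k\ge0}T^{2k}/(2k+1)\ge\sum_{k\ge0}(T^2/3)^k$. The third follows from $\gamma/\lambda=t\coth t-1\le t^2/3$.

Let $\xi=\tanh\ell$ and $\eta=\tanh y$. The definitions give

$$\xi=\rho\eta,\qquad\eta^2=T^2+\nu\xi^2,\qquad\frac{da}{d\ell}=\frac1\eta,\qquad\frac{dy}{d\ell}=\rho,\qquad1-\rho^2=\frac{\sinh^2t}{\sinh^2y}.$$

Since $y\ge t$ and $(x\coth x-1)/\sinh^2x$ is decreasing,

$$\frac{dJ}{d\ell}=\gamma-\lambda\sinh^2t\;\frac{y\coth y-1}{\sinh^2y}\ge\gamma-\lambda(t\coth t-1)=0.$$

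As $J=0$ at $\ell=0$, the first claim follows.

For $\ell\ge0$, take $\xi\in[0,1)$ as the variable. We have

$$\frac{d\eta}{d\xi}=\frac{\nu\xi}{\eta},\quad\frac{d\rho}{d\xi}=\frac{T^2}{\eta^3},\quad\frac{db}{d\xi}=\frac1{\eta(1+\xi)},\quad\rho-\tanh b=\frac{T^2(1+\xi)}{\eta}.\tag{A.4}$$

The partial derivatives of $D$ with respect to $\tanh a_0$ and $b$ are $a_0-b$ and $\tanh b-\lambda\rho$. Therefore

$$G:=\frac{dD}{d\rho}=\lambda(a_0-b)-\eta+\frac{\gamma\,\xi\eta}{T^2(1+\xi)}.$$

At $\xi=0$ we have $a_0=0$, $b=-t$ and $\eta=T$, so that $D=c$ and $G=\lambda t-T=0$.

Put $\chi=(\lambda^2-\nu)/T^2>0$, and note that $1-\chi\xi^2=\eta^2(1-\lambda^2\rho^2)/T^2>0$. Differentiating once more,

$$\eta\frac{dG}{d\xi}=\frac{\lambda^2}{1-\chi\xi^2}-\frac{\lambda}{1+\xi}-\nu\xi+\frac{\gamma+\gamma T^{-2}\nu\xi^2(2+\xi)}{(1+\xi)^2}.$$

By (A.3), $\lambda^2\chi=(\lambda^2-\nu)/t^2\ge\nu/3$, so the first term is at least $\lambda^2+\nu\xi^2/3$. Using also $\gamma T^{-2}\ge1/3$, we obtain

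$$\begin{aligned}\eta(1+\xi)^2\frac{dG}{d\xi}&\ge\Big(\lambda^2-\nu\xi+\frac{\nu\xi^2}3\Big)(1+\xi)^2-\lambda(1+\xi)+\gamma+\frac{\nu\xi^2(2+\xi)}3\\&=\gamma^2(1-\xi)+(T^2-3\lambda\gamma)\xi+(\lambda^2-\nu)\xi^2+\frac{\nu\xi^4}3.\end{aligned}$$

All four terms are nonnegative by (A.3). Thus $G\ge0$ and $D\ge c$.

In particular $a_0-b$ never vanishes for $\ell\ge0$, and it is positive at $\ell=0$. Finally, $a_0<a$ for $\ell>0$ because $\lambda<1$. ∎

**Samples with a heavy atom.** Let $\ell\to\infty$ in Lemma A.2. Then $\Pi_{a_0}\{1\}\to1-\gamma/2$, and $\Pi_b\{1\}\to\nu$ by (A.4). Writing $\mathrm{kl}$ for the divergence between Bernoulli laws, we get

$$1-\gamma/2\ge\nu,\qquad\mathrm{kl}(1-\gamma/2,\nu)\ge c.$$

Suppose that $P_n\{x\}\ge1-\gamma/2$ and $|x-\mu(Q)|>\varepsilon\sigma(Q)$. Cantelli's inequality in the direction $x-\mu(Q)$ gives $Q\{x\}\le1/(1+\varepsilon^2)=\nu$. Hence

$$\mathrm{KL}(P_n\|Q)\ge\mathrm{kl}(P_n\{x\},Q\{x\})\ge\mathrm{kl}(1-\gamma/2,\nu)\ge c.$$

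This proves the theorem in this case.

**Existence of the minimizer.** From now on, $p_*:=\max_xP_n\{x\}<1-\gamma/2$. Given $R$, let $x^\circ$ have the largest weight, and let $w$ be the largest of the other weights. If $\Delta$ is the smallest distance between points of $\mathcal X$, then $\sigma(R)^2\ge w\Delta^2/n$. Moreover

$$S:=\sum_{x\ne x^\circ}P_n\{x\}\log\frac1{R\{x\}}\ge(1-p_*)\log\frac1w.$$

It follows that $\Psi(R)\ge\big(1-\frac{\gamma}{2(1-p_*)}\big)S-C$, with $C$ independent of $R$. The right side tends to infinity as any weight tends to zero, so the minimum is attained.

**End of the proof.** Let $R$ be the minimizer and let $Q$ satisfy $c_Q:=\mathrm{KL}(P_n\|Q)<c$. Then $Q$ charges every point of $\mathcal X$, so $\sigma(Q)>0$. Put

$$K=\mathrm{KL}(P_n\|R)\ge0,\qquad\ell=c+\log\frac{\sigma(Q)}{\sigma(R)},\qquad Z_h=Z_h(R,Q).$$

Define a probability measure on $\mathcal X$ by $R_h\{x\}=R\{x\}^{1-h}Q\{x\}^h/Z_h$. Then

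$$0\le\mathrm{KL}(P_n\|R_h)=(1-h)K+hc_Q+\log Z_h.\tag{A.5}$$

Write the variance under $R_h$ in a unit direction $v$ as $\frac12\sum_{x,x'}R_h\{x\}R_h\{x'\}\langle v,x-x'\rangle^2$. Hölder's inequality on this double sum gives

$$\sigma(R_h)\le\sigma(R)^{1-h}\sigma(Q)^h/Z_h.$$

Together with (A.5) and $\Psi(R_h)\ge\Psi(R)$, this yields

$$-\lambda\log Z_h\le h\,[\,c_Q-K+\gamma(\ell-c)\,].\tag{A.6}$$

Suppose, for a contradiction, that $|\mu(R)-\mu(Q)|>\varepsilon\sigma(Q)$. Choose $v$ with $|v|\le1$ and $\langle v,\mu(R)-\mu(Q)\rangle=\varepsilon\sigma(Q)$. With $a$ and $b$ attached to $\ell$ as above, set

$$z(x)=\tanh a+\frac{\langle v,x-\mu(R)\rangle}{\sigma(Q)\cosh b}.$$

By (A.1), $z$ has mean $\tanh a$ and variance at most $\cosh^{-2}a$ under $R$. It has mean $\tanh b$ and variance at most $\cosh^{-2}b$ under $Q$. Lemma A.1 therefore gives $Z_h\le Z_h^*:=Z_h(\Pi_a,\Pi_b)$.

Insert this in (A.6), divide by $h$, and let $h\to0$. Since $-h^{-1}\log Z_h^*\to\mathrm{KL}(\Pi_a\|\Pi_b)$, (A.2) gives

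$$\lambda(c-\ell+\rho y)\le c_Q-K+\gamma(\ell-c),\qquad\text{that is,}\qquad K\le J+c_Q-c<J.$$

If $\ell\le0$, this contradicts $J\le0\le K$.

If $\ell>0$, Lemma A.2 provides $h\in(0,1)$ with $a_0=(1-h)a+hb$. The normalized geometric mixture of $\Pi_a$ and $\Pi_b$ is then $\Pi_{a_0}$. Using (A.2), $D\ge c$ and (A.5),

$$\begin{aligned}-\log Z_h^*&=(1-h)\,\mathrm{KL}(\Pi_{a_0}\|\Pi_a)+hD\\&\ge(1-h)J+hc>(1-h)K+hc_Q\ge-\log Z_h.\end{aligned}$$

This contradicts $Z_h\le Z_h^*$. ∎

## B Proofs of the deviation bounds

If $\sigma=0$, then $\widehat\mu_c=\mu$ almost surely. Assume that $\sigma>0$. After a translation and a rescaling, we may take $\mu=0$ and $\sigma=1$.

We use the standard duality for empirical likelihood (see [7, 15]). Let $\mathcal H$ be a compact convex family of nonnegative quadratic polynomials that contains the constant 1. Let $f^*$ maximize $\Phi(f)=\frac1n\sum_i\log f(X_i)$ over $\mathcal H$, and put $p_i=1/(nf^*(X_i))$. The first-order condition at $f^*$ and the definition of the divergence give

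$$\sum_ip_if(X_i)\le1\quad(f\in\mathcal H),\qquad\mathrm{KL}(P_n\|Q)\le\Phi(f^*)\quad\text{whenever }Q\ge\sum_ip_i\delta_{X_i}.\tag{B.1}$$

**Proof of Theorem 3.2.** We rely on the following result of Ming, Ramdas, Shen, Wang and Waudby-Smith [12, Theorem 3.3]. If $E_1,\dots,E_n$ are independent and nonnegative with means at most 1, then for all $x>0$,

$$\mathbb P\Big(\max_{0\le\alpha\le1}\prod_{i=1}^n(1-\alpha+\alpha E_i)\ge x\Big)\le\frac1x.$$

Let $A(x)=1/s+Tx$, so that $\mathbb EA(X_1)^2=1$. Take $\mathcal H=\{1-\alpha+\alpha A^2:0\le\alpha\le1\}$. With probability at least $1-e^{-nc}=1-\delta/2$, we have $\Phi(f^*)<c$.

By (B.1), $\sum p_i\le1$ and $\sum p_iA(X_i)^2\le1$. Complete $\sum p_i\delta_{X_i}$ to a probability measure $Q$ by placing the missing mass at the root of $A$. Then $\mathrm{KL}(P_n\|Q)<c$ and

$$(1/s+T\mu(Q))^2+T^2\sigma(Q)^2=\mathbb E_QA^2\le1.$$

Apply the Cauchy–Schwarz inequality with the unit vector $(1/s,T)$. It gives $\nu+(T/s)\mu(Q)+T^2\sigma(Q)\le1$, that is, $\mu(Q)+\varepsilon\sigma(Q)\le\varepsilon$. By Theorem 3.1, $\widehat\mu_c\le\varepsilon$.

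The same argument with $A(x)=1/s-Tx$ gives $\widehat\mu_c\ge-\varepsilon$ with probability at least $1-\delta/2$. Finally $\varepsilon=g_+(n,\delta)$. ∎

**Proof of Theorem 3.3.** Write $\tilde x=(1,x)\in\mathbb R^{q+1}$. Let $\mathcal H$ consist of the functions $f_H(x)=\tilde x^\top H\tilde x$ with $H\succeq0$ and $\operatorname{Tr}H=1$. By (B.1),

$$I-\sum_ip_i\tilde X_i\tilde X_i^\top=\begin{pmatrix}p_0&v^\top\\v&C\end{pmatrix}\succeq0.$$

If $p_0>0$, add to $\sum p_i\delta_{X_i}$ an atom of mass $p_0$ at $v/p_0$, and note that $vv^\top/p_0\preceq C$. If $p_0=0$, then $v=0$ and we add nothing. In both cases we obtain a probability measure $Q$ with $\mu(Q)=0$, $\sigma(Q)\le1$ and $\mathrm{KL}(P_n\|Q)\le\Phi(f^*)$. By Theorem 3.1, it suffices to show that $\Phi(f^*)<c$ with probability at least $1-\delta$.

We use a PAC-Bayesian argument with Gaussian measures, in the spirit of [2]. Put $k=\lceil2/\kappa\rceil\le3/\kappa$ and $\alpha=\kappa/(1+r)$. For $W=(w_1,\dots,w_k)\in(\mathbb R^{q+1})^k$, let

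$$F_W(x)=\frac1k\sum_{j=1}^k\langle w_j,\tilde x\rangle^2,\qquad\bar F_W=\mathbb E\,F_W(X_1).$$

Let $\Gamma_0=\mathcal N(0,\alpha I)^{\otimes k}$ and $\Gamma_H=\mathcal N(0,H+\alpha I)^{\otimes k}$. Then $\mathrm{KL}(\Gamma_H\|\Gamma_0)\le k/(2\alpha)$.

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta$,

$$\int\prod_i\frac{F_W(X_i)}{\bar F_W}\,d\Gamma_0(W)<e^\Lambda .$$

On this event, the Donsker–Varadhan inequality gives, simultaneously for all $H$,

$$\frac1n\sum_i\int\log F_W(X_i)\,d\Gamma_H<\int\log\bar F_W\,d\Gamma_H+\frac\Lambda n+\frac k{2\alpha n}.$$

Under $\Gamma_H$, the variable $F_W(x)$ is distributed as $\tilde x^\top(H+\alpha I)\tilde x$ times $\chi_k^2/k$. The digamma function exceeds $\log x-1/x$, so $\mathbb E\log(\chi^2_k/k)\ge-2/k$. The left side is thus at least $\Phi(f_H)-2/k$.

The matrix $\mathbb E\tilde X_1\tilde X_1^\top$ is at most $I$ and has trace at most $1+r$. By Jensen's inequality, the integral on the right is at most $\log(1+\alpha(1+r))\le\kappa$. Altogether,

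$$\Phi(f_H)<\frac\Lambda n+\kappa+\frac{k\kappa^2}2+\frac2k\le\frac\Lambda n+\frac{7\kappa}2=c.\qquad∎$$

## C Proof of Theorem 2.1

A rule may ignore one replicate, so we can assume that $n$ is even.

**A testing bound.** For $t>0$, let $p=e^{-t}/(2\cosh t)$, so that $(1/2-p)/\sqrt{p(1-p)}=\sinh t$. Consider $n$ i.i.d. Bernoulli variables with parameter $p$ or $1-p$. By Le Cam's two-point argument, any estimator of the parameter errs by at least $1/2-p$, under one of the two laws, with probability at least

$$\beta(t)=\frac12\sum_{j=0}^n\binom nj\min\{p^j(1-p)^{n-j},\,p^{n-j}(1-p)^j\}=\frac12e^{-x}\,\mathbb Ee^{-t|S_n|}.$$

Here $x=n\log\cosh t$ and $S_n$ is a sum of $n$ independent random signs. We claim that

$$\mathbb Ee^{-t|S_n|}>\frac1{3\sqrt{\max(1,x)}}.\tag{C.1}$$

If $t\ge1$, then $x\ge0.43n$, and $\mathbb P(S_n=0)\ge(2n)^{-1/2}$ proves (C.1).

If $t\le1$, then $x\ge0.43nt^2$. Let $Y$ be a standard Cauchy variable and $h=\min\{1,\sqrt{2/(nt^2)}\}$. As $n$ is even,

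$$\mathbb Ee^{-t|S_n|}=\mathbb E\cos^n(tY)\ge\mathbb E(1-Y^2/h^2)_+\ge\frac{2h}\pi\int_0^1\frac{1-v^2}{1+v^2}\,dv=\Big(1-\frac2\pi\Big)h.$$

Since $(1-2/\pi)\sqrt{0.86}>1/3$, (C.1) follows.

When $\sinh t=g_-(n,\delta)$, we have $x=\Lambda-\log(6\sqrt\Lambda)\in(0,\Lambda)$, and (C.1) gives $\beta(t)>\delta$. By continuity, we may fix a slightly larger $t$ for which $\beta(t)>\delta$ and $p$ is a dyadic rational.

**The integrand.** Choose $M$ so large that $2^Mp$ is an integer and that $\zeta=2^{1-M}$ satisfies

$$n\zeta<\beta(t)-\delta,\qquad\zeta<p(1-p),\qquad\frac{1/2-p-\zeta}{\sqrt{p(1-p)}+\sqrt\zeta}\ge g_-(n,\delta).$$

Let $N_k=2^{kM}$ and

$$A=\bigcup_{k\ge1}A_k,\qquad A_k=\big[1/N_k,\,(1+p_k)/N_k\big),$$

where $p_k\in\{p,1-p\}$ is chosen inductively as follows.

Suppose that $p_1,\dots,p_{k-1}$ are fixed, and put $C_k=\sum_{j<k}|A_j|$. Feed the rule $\widehat\mu_{kM}$ with the values $C_k+B_i/N_k$, where the $B_i$ are i.i.d. Bernoulli variables. Regard $N_k(\widehat\mu_{kM}-C_k)$ as an estimator of their parameter. Let $p_k$ be a parameter for which it errs by at least $1/2-p$ with probability at least $\beta(t)$.

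Now consider the actual replicates of $F=\mathbf 1_A(x_1)$ with $N=N_k$. By (S), the first coordinate that falls in a given cell of length $1/N_k$ is uniform on that cell. The sets $A_j$ with $j<k$ are unions of cells and are integrated exactly. The sets $A_j$ with $j>k$ lie in $[0,\zeta/N_k)$. Hence

$$\bar\mu^{(i)}_{N_k}(F)=C_k+(B_i+B_i')/N_k,$$

where the $B_i$ are i.i.d. Bernoulli$(p_k)$ and each $B_i'$ is Bernoulli with mean at most $\zeta$. In particular,

$$0\le N_k(\mu(F)-C_k)-p_k\le\zeta,\qquad\big|N_k\sigma_{N_k}(F)-\sqrt{p(1-p)}\big|\le\sqrt\zeta.$$

All the $B'_i$ vanish with probability at least $1-n\zeta$. So, with probability at least $\beta(t)-n\zeta>\delta$,

$$|\widehat\mu_{kM}-\mu(F)|\ge\frac{1/2-p-\zeta}{N_k}\ge g_-(n,\delta)\,\sigma_{N_k}(F)>0.\qquad∎$$
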